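# Divergence and exact lifetime exponent of the Exponential non-negative LMS algorithm with independent Gaussian data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Steady-state models for the non-negative least-mean-square (NNLMS) algorithm and its variants assume that a small step size ensures mean-square convergence. We examine this premise for independent Gaussian regressors and noise. The excess mean-square error (EMSE) of NNLMS, Normalized NNLMS and Exponential NNLMS tends to infinity at every step size, while that of Sign-Sign NNLMS stays bounded at small step sizes. Our main result determines how long Exponential NNLMS lasts when the unknown system is non-negative and has at least one zero coefficient. As the step size $\eta$ tends to zero, a filter started near the optimum fails after $\eta^{-\kappa+o(1)}$ iterations. We give $\kappa$ in closed form. It has up to two phase transitions in the gain exponent and varies continuously with the input correlation. In the same setting, an absolute value in the update extends the lifetime to at least $e^{c/\eta}$. For this modified algorithm we obtain the time-averaged EMSE to first order, and the exact step-size exponent of the error on each zero coefficient.

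## I. Introduction

Intensities, concentrations and many other physical parameters cannot be negative. To estimate them online, Chen, Richard, Bermudez and Honeine introduced the NNLMS algorithm [1] and its Normalized, Exponential and Sign-Sign variants [2]. Chen, Bermudez and Richard [3] then derived formulas for the steady-state EMSE of all four. Their derivation rests on two premises: a sufficiently small step size gives mean-square convergence, and weights whose mean tends to zero end up exactly at zero.

Whether such a steady state exists, and how long it lasts, was left open. The question is hardest for Exponential NNLMS, whose gain $\operatorname{sgn}(\alpha_j)|\alpha_j|^\gamma$, $0<\gamma<1$, is not Lipschitz. At a zero coefficient both the noise and the linearized mean dynamics vanish, so the usual stability arguments do not apply. Such coefficients occur in every sparse system, and whenever the filter is longer than the system.

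In this report we prove three results for independent Gaussian data. First, three of the four algorithms have no mean-square steady state at any step size. Second, for a non-negative system with a zero coefficient, Exponential NNLMS started near the optimum fails after $\eta^{-\kappa+o(1)}$ iterations as $\eta\to0$, where

$$\kappa=\frac{2}{2-\gamma}+\frac12\Big(\frac{\gamma}{1-\gamma}-1\Big)_++\frac{\gamma}{2(2-\gamma)}\Big(\frac{\gamma V}{1-\gamma}-1\Big)_+ .$$

Here $V\ge1$ is a variance inflation factor of the input. No initialization with fixed nonzero weights gives a larger exponent. Third, for the same systems and near-optimal starts, two simple modifications last exponentially long, and the same exponents govern their error on the zero coefficients.

The closest rigorous work concerns the Lipschitz case $\gamma=1$ in continuous time. Pillaud-Vivien, Reygner and Flammarion [4] showed that the Itô drift of multiplicative label noise acts as a Lasso penalty. The same drift decides extinction in stochastic Lotka–Volterra systems [5]. Our first result uses the mechanism that makes explicit Euler schemes with superlinear coefficients unstable [6]. We know of no earlier determination of the lifetime, or of the error on zero coefficients, for $\gamma<1$. The proofs borrow Lamperti's power test functions [7], the Bregman energy identity of multiplicative updates [8], and perturbed test functions [9]. They also use two classical devices, Hopf's exponential barrier and Chetaev's indefinite Lyapunov function.

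## II. Problem formulation and associated algorithms

The unknown system $\alpha^*\in\mathbb R^N$ is observed through

$$y(n)=\alpha^{*\top}x(n)+z(n).\tag{1}$$

**Assumption A** (in force throughout). The vectors $x(n)\sim\mathcal N(0,R)$, with $R$ positive definite, and the scalars $z(n)\sim\mathcal N(0,\sigma^2)$, with $\sigma>0$, are all mutually independent.

This is the standard independence model, as used in the analysis of [3]. Write $v=\alpha-\alpha^*$, $e=z-v^\top x$ and $\xi=e\,x$, so that $\mathrm{EMSE}(n)=E\{v^\top(n)Rv(n)\}$. We omit time indices and mark the next iterate by a superscript $+$. The update

$$\alpha_j^+=\alpha_j+\eta\operatorname{sgn}(\alpha_j)|\alpha_j|^\gamma\,\xi_j\tag{2}$$

is NNLMS for $\gamma=1$ and Exponential NNLMS for $0<\gamma<1$. Normalized NNLMS is NNLMS with $\eta$ replaced by $\eta/\|x\|^2$. Sign-Sign NNLMS is

$$\alpha_j^+=\alpha_j\big(1+\eta\operatorname{sgn}\xi_j\big).\tag{3}$$

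We also consider two modifications of (2):

$$\alpha_j^+=\big|\alpha_j+\eta\,\alpha_j^\gamma\,\xi_j\big|,\tag{4}$$

$$\alpha_j^+=\alpha_j+\eta\,|\alpha_j|^\gamma\,\xi_j .\tag{5}$$

Update (4) enforces non-negativity by the reflection used in symmetrized Euler schemes [10]. Update (5) is unconstrained. Regularized forms of its gain appear in sparsity-promoting filters [11].

## III. Lifetime and steady-state performance analysis

For a fixed $r>0$, define the lifetime

$$\tau_r=\min\{n:\|v(n)\|\ge r\}.\tag{6}$$

When $\alpha^*\ge0$, we split the indices into $\mathcal S_+=\{j:\alpha_j^*>0\}$ and $\mathcal S_0=\{j:\alpha_j^*=0\}$. Subscripts $+$ and $0$ on vectors and matrices denote the corresponding blocks. Define

$$K=R_{0+}R_{++}^{-1},\qquad \Sigma=R_{00}-KR_{+0},\qquad V_i=R_{ii}/\Sigma_{ii}\ge1\quad(i\in\mathcal S_0).\tag{7}$$

If $\mathcal S_+$ is empty, all terms involving it are omitted. For $0<\gamma<1$, put $q=\gamma/(1-\gamma)$, $p=1+q$, $\nu=2/(2-\gamma)$ and

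$$\kappa_i=\nu+\frac{(q-1)_+}{2}+\frac{\gamma\,(qV_i-1)_+}{2(2-\gamma)},\qquad \kappa=\min_{i\in\mathcal S_0}\kappa_i .\tag{8}$$

An initialization is *near-optimal* if $\|v_+(0)\|\le\sqrt\eta$ and $\eta^p\le\alpha_j(0)\le\eta^{p/2}$ for $j\in\mathcal S_0$.

For a function $F$ of the weights, $\Delta F=F(\alpha^+)-F(\alpha)$ and $\mathcal GF=E\{\Delta F\}$. In one-step computations, expectations are conditional on the current weights. The letters $c,C$ denote positive constants. They do not depend on $\eta$, except in the proof of Theorem 1(a).

### A. Long-run behavior of the four algorithms

**Theorem 1.** *Let $\alpha^*\in\mathbb R^N$ and let $\alpha(0)$ have positive entries.*

*(a) Let $\eta>0$ be arbitrary. For Exponential NNLMS, $\|\alpha(n)\|\to\infty$ almost surely. For NNLMS and Normalized NNLMS, almost surely either $\|\alpha(n)\|\to\infty$ or $\alpha(n)\to0$, and the first event has positive probability. In all three cases $\mathrm{EMSE}(n)\to\infty$.*

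*(b) For Sign-Sign NNLMS with sufficiently small $\eta$, $\sup_n\mathrm{EMSE}(n)<\infty$.*

*Proof.* (a) Let $m=\|\alpha\|_\infty=|\alpha_j|$ be large. The error $e$ is Gaussian with standard deviation at least $cm$. With probability $1-O(m^{-\gamma/8})$ we therefore have $|e|\ge m^{1-\gamma/8}$, $|x_j|\ge m^{-\gamma/8}$ and $\|x\|^2\le m^{\gamma/8}$. On this event $|\alpha_j^+|\ge\eta m^{1+5\gamma/8}-m\ge2m$. The failure probabilities are summable along a doubling sequence. Hence there is an $m_0$ such that divergence has probability at least $1/2$ when $m\ge m_0$.

If $\delta\le m\le m_0$, one large noise sample takes $m$ above $m_0$ with probability at least $c(\delta)>0$. By Lévy's zero-one law, divergence occurs almost surely on the event $\alpha(n)\not\to0$.

Given $x$, the variable $\xi_j$ is Gaussian with standard deviation $\sigma|x_j|$. Thus, for all weights,

$$\sup_t E\{|\xi_j-t|^{-1/2}\}\le C\,E\{|x_j|^{-1/2}\}\le C.\tag{9}$$

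This gives $E\{|\alpha_j^+|^{-1/2}\}\le C|\alpha_j|^{-\gamma/2}$ for (2). If $\gamma<1$, Jensen's inequality shows that $E\{|\alpha_j(n)|^{-1/2}\}$ is bounded, which excludes $\alpha(n)\to0$. The claim about the EMSE follows from Fatou's lemma.

(b) The weights stay positive for $\eta<1$. Let $J=v^\top Rv$. The Gaussian arcsine law gives
$$E\{\operatorname{sgn}\xi_j\}=-\frac2\pi\arcsin\frac{(Rv)_j}{\sqrt{R_{jj}(\sigma^2+J)}}.$$
Since $t\arcsin t\ge t^2$,
$$\mathcal GJ\le-\frac{c\eta}{\sqrt{\sigma^2+J}}\sum_j\alpha_j(Rv)_j^2+C\eta^2\|\alpha\|^2 .$$
The sum is at least $(\alpha^\top Rv)^2/\|\alpha\|_1$, which exceeds $c\|\alpha\|^3$ for large $\alpha$. So $\mathcal GJ\le-c\eta J+C\eta$ for small $\eta$. ∎

### B. Lifetime for Exponential NNLMS

**Theorem 2.** *Let $0<\gamma<1$, $\alpha^*\ge0$ and $\mathcal S_0\neq\emptyset$. Fix $r,\varepsilon>0$. As $\eta\to0$, update (2) satisfies:*

*(a) $\Pr\{\tau_r\le\eta^{-\kappa-\varepsilon}\}\to1$, uniformly over initializations with $\min_j|\alpha_j(0)|\ge\eta^p$;*

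*(b) $\Pr\{\tau_r\ge\eta^{-\kappa+\varepsilon}\}\to1$, uniformly over near-optimal initializations.*

Each term of (8) has a physical meaning. The first is the time for noise to carry a zero weight to size $\eta^{1/(2-\gamma)}$. At that size the gradient takes over, and it drives a negative weight away. The second accounts for trapping near zero by multiplicative noise when $\gamma>1/2$. The third accounts for trapping on time scales longer than $1/\eta$. There the nonzero weights cancel part of the noise, which divides the diffusion by $V_i$ and leaves the trapping drift unchanged.

The proof occupies parts 1) to 7).

#### 1) Conventions

We ignore integer parts and set
$$L=\log(1/\eta),\quad A=\eta^{-1/2},\quad B=\eta^{-\nu/2},$$
$$\ell=\log L,\quad a=A/L^6,\quad s=AL^{3/4},\quad b=B/L^7 .$$
For a given $i\in\mathcal S_0$, let $\Pi_1=A^{-(q-1)_+}$ and $\Pi_2=(B/A)^{-(qV_i-1)_+}$. Then $\eta^{-\kappa_i}=B^2/(\Pi_1\Pi_2)$.

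We write $F\preceq G$ if, for every $\delta>0$, $F\le\eta^{-\delta}G$ for all small $\eta$. An event holds *with overwhelming probability* (w.o.p.) if its complement has probability $O(\eta^k)$ for every $k$. All estimates are uniform over the states concerned.

We condition each sample on $\|x\|\le L$ and $|z|\le L$. The original and conditioned data can be coupled to agree w.o.p. for any time polynomial in $1/\eta$. Moments change by less than any power of $\eta$, and these changes are absorbed in the error terms below. For bounded $v$,

$$\|\xi\|\le CL^2,\quad E\{e^{c\|\xi\|}\}\le C,\quad E\{\xi\}=-Rv,\quad E\{\xi\xi^\top\}=\sigma^2R+O(\|v\|^2).\tag{10}$$

We use Freedman's inequality [12]. Consider a martingale starting at zero, with increments bounded by $J$ and predictable quadratic variation at most $t$. It reaches absolute value $\lambda$ with probability at most $2\exp(-\lambda^2/(2t+2J\lambda))$. In particular, if $|\Delta F|\le C\|\xi\|$, then w.o.p. the martingale part of $F$ oscillates by $O(L\sqrt t)$ over $t\ge L^6$ steps.

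#### 2) Change of variables

Let $\varsigma_j=\operatorname{sgn}\alpha_j$ and

$$Z_j=\frac p\eta|\alpha_j|^{1/p},\qquad X_j=\varsigma_jZ_j,\qquad\text{so that}\quad |\alpha_j|=\frac{(Z_j/B)^p}{p^pB}.\tag{11}$$

Update (2) multiplies $\alpha_j$ by $1+p\xi_j/Z_j$. The sign changes exactly when this factor is negative, and

$$Z_j^+=Z_j^\gamma\,|Z_j+p\xi_j|^{1-\gamma}.\tag{12}$$

Expand $|1+t|^{1/p}$ and $\operatorname{sgn}(1+t)|1+t|^{1/p}$ at $t=0$. The remainder bounds hold for all real $t$, because $1/p<1$. We obtain $|\Delta X_j|\le C|\xi_j|$ and

$$\Delta Z_j=\xi_j+O\Big(\frac{\xi_j^2}{Z_j}\Big)=\xi_j-\frac{q\xi_j^2}{2Z_j}+O\Big(\frac{|\xi_j|^3}{Z_j^2}\Big).\tag{13}$$

The same expansions hold for $\varsigma_j\Delta X_j$.

Call a state *admissible* if $\min_jZ_j\ge e^{-L^2}$. By (12), losing admissibility requires $|Z_j+p\xi_j|<e^{-L^2}$ for some $j$. By (9), admissibility therefore persists w.o.p. for any polynomial time.

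**Lemma 1.** *From an admissible state with bounded $v$ and $Z_j\le\ell$, the process reaches $X_j\le-2\ell$ within $O(\ell)$ steps with probability $\succeq1$.*

*Proof.* Each of the events $\pm p\xi_j\ge4\ell$ has probability at least $e^{-C\ell^2}$. If $X_j>0$, one step with $p\xi_j\le-4\ell$ changes the sign without decreasing $Z_j$. A step with $p\xi_j\ge4\ell$ keeps the sign and gives $\log(4\ell/Z_j^+)\le\gamma\log(4\ell/Z_j)$. So $O(\ell)$ such steps suffice, and their total probability is $e^{-O(\ell^3)}$. ∎

Until part 6) we work in a ball $\|v\|<r_0$, with $r_0$ small. There the weights in $\mathcal S_+$ are bounded away from zero. Let $Z^*$ be the value of $Z$ at $\alpha^*$, and define
$$w=Z_+-Z_+^*,\qquad Q=\eta\,w^\top R_{++}^{-1}w,\qquad Y=Z_0-Kw,\qquad\tilde\xi=\xi_0-K\xi_+ .$$
Each $\eta w_j$ has the sign and the order of $v_j$, so $\eta Q\asymp\|v_+\|^2$. By (13), $\Delta w=\xi_++O(\eta\|\xi\|^2)$.

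The purpose of $Y$ is to remove $v_+$ from the drift. Indeed $E\{\tilde\xi\}=-\Sigma v_0$ and $E\{\tilde\xi\tilde\xi^\top\}=\sigma^2\Sigma+O(\|v\|^2)$. Hence

$$\Delta Y_j=\tilde\xi_j+O\big((Z_j^{-1}+\eta)\|\xi\|^2\big),\tag{14}$$

$$\mathcal GY_j=-(\Sigma v_0)_j-\frac{q\sigma^2R_{jj}+O(\|v\|^2+Z_j^{-1})}{2Z_j}+O(\eta).\tag{15}$$

Moreover $\mathcal GQ=-2\eta w^\top(v_++K^\top v_0)+O(\eta)$. Therefore

$$\mathcal GQ\le-c\eta Q+C(\eta+\|v_0\|^2),\qquad|\Delta Q|\le C\sqrt{\eta(1+Q)}\,(1+\|\xi\|)^2.\tag{16}$$

For a large constant $C_0$, define

$$\mathcal D=\{\text{admissible states with }Q\le C_0L\text{ and }\|v_0\|\le L/B\}.\tag{17}$$

In $\mathcal D$ we have $\|v\|\le C\sqrt L/A$ and $|Y_j-Z_j|\le CA\sqrt L$. By (16), $\mathcal Ge^{\lambda Q}\le C\eta$ in $\mathcal D$, for a small $\lambda>0$ independent of $C_0$. Starting from $Q=O(1)$, it follows that

$$\Pr\{\mathcal D\text{ is left through }Q>C_0L\text{ within }T\text{ steps}\}\le CT\eta^{\lambda C_0}.\tag{18}$$

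For polynomial $T$, this is below any prescribed power of $\eta$ once $C_0$ is large.

Let $s_0\to\infty$ and $\beta>0$. Call a function $U$ of the state *$\beta$-regular on $[s_0,s']$* if two conditions hold in $\mathcal D$. First, $|\Delta U|\le C\|\xi\|$. Second, for some constant $d>0$,
$$E\{(\Delta U)^2\}=d+o(1),\qquad 2U\,\mathcal GU=-\beta d+o(1)\qquad\text{when }s_0/2\le|U|\le s' .$$
For $i\in\mathcal S_0$, define

$$W_i=\varsigma_i\,(Y_i-AL^{2/3})_+ .\tag{19}$$

This vanishes just before and after any sign change. Equations (13) to (15) give:

- $X_i$ is $q$-regular on $[\ell,A/L]$, with $d=\sigma^2R_{ii}$, because $Z_i\|v\|=o(1)$ there.
- $W_i$ is $qV_i$-regular on $[s,B/L^2]$, with $d=\sigma^2\Sigma_{ii}$, because $Z_i=(1+o(1))|W_i|$ and $Z_i(\|v_0\|+\eta)=o(1)$ there.

Fix a smooth nondecreasing $\chi$, equal to $0$ on $[0,1/2]$ and to $1$ on $[3/4,\infty)$. For a $\beta$-regular $U$ and fixed $m\ge1$, put $F_m=|U|^m\chi(|U|/s_0)$. Taylor's formula and the exponential moment in (10) yield

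$$\mathcal GF_m=\tfrac d2\,m\big(m-1-\beta+o(1)\big)|U|^{m-2}\quad(s_0\le|U|\le s'),\qquad \mathcal GF_m\le Cs_0^{m-2}\quad(|U|\le s_0).\tag{20}$$

#### 3) Two hitting estimates

The first estimate will take the process across the scales $A$ and $B$, where regularity fails.

**Lemma 2.** *Let $t\in\{A^2,B^2\}$, let $h$ be a function of the state, and let $\zeta$ be a stopping time no later than the exit from $\mathcal D$. Let $\zeta'$ be the first time that $h\le h(0)-1$. Suppose that before $\zeta\wedge\zeta'$ we have $h\le h(0)+o(L)$ and*

$$\Delta h=g^\top\xi+O(\|g\|^2\|\xi\|^2),\qquad|g^\top Rv|\le C\|g\|^2,\qquad c\,t^{-1/2}\le\|g\|\le\eta^c,\tag{21}$$

*where $g$ depends only on the current state. Then, with probability $\succeq1$, $\zeta<\zeta'$ and $\zeta\preceq t$.*

*Proof.* We have $\mathcal Gh\ge-C\|g\|^2$, $E\{(\Delta h)^2\}\ge c\|g\|^2$ and $\Delta h=o(1)$. For a large constant $\lambda$, the function $F=e^{\lambda(h-h(0))}$ thus satisfies $\mathcal GF\ge\|g\|^2F\ge c/t$ before $\zeta\wedge\zeta'$. Up to that time, $F\le\bar F=e^{o(L)}\preceq1$. Optional stopping gives
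$$E\{\zeta\wedge\zeta'\}\le Ct\bar F,\qquad 1\le e^{-\lambda}+\bar F\Pr\{\zeta<\zeta'\}.$$
Apply Markov's inequality at a large multiple of $t\bar F^2$. ∎

The second estimate gives the cost of crossing a regular range on the negative side.

**Lemma 3.** *Let $U$ be $\beta$-regular on $[s_0,L^5s_1]$, with $s_1\le B$ and $\varrho=s_1/s_0\ge\eta^{-c}$. Suppose that from every state of $\mathcal D$ with $|U|\le s_0$, the process reaches $U\le-2s_0$ or leaves $\mathcal D$ within $t_0\preceq s_0^2$ steps, with probability at least $\pi_0\ge\eta^C$.*

*Then from every state of $\mathcal D$ with $|U|\le s_1$, it reaches $U\le-s_1$ or leaves $\mathcal D$ within $2L^6s_1^2$ steps, with probability $\succeq\pi_0\varrho^{-(\beta-1)_+}$.*

*Proof.* Let $t=L^6s_1^2$. Let $\zeta$ be the first time that $U\le-s_1$, or $\mathcal D$ is left, or $U>L^5s_1$. The drift of $U$ is negative above $s_1$, and its martingale part oscillates by $O(L^4s_1)$ w.o.p. over $2t$ steps. The third alternative is therefore negligible, and it suffices to bound $\Pr\{\zeta\le2t\}$ from below. We may assume $\Pr\{\zeta\le t\}\le1/2$.

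Let $M$ and $M'$ be the expected numbers of instants before $\zeta\wedge t$ with $|U|\le s_0$ and $|U|>s_0$, respectively. Then $M+M'\ge t/2$. Summing (20) with $1\le m<\min(2,1+\beta)$ gives
$$c\,(L^5s_1)^{m-2}M'\le s_1^m+Cs_0^{m-2}M .$$
Thus $M'\le CL^5s_1^2+C(L^5\varrho)^{2-m}M$, and so $M\ge c\,s_0^2\varrho^m$.

Now form successive trials. A trial starts at the first available instant before $\zeta\wedge t$ with $|U|\le s_0$. It waits at most $t_0$ steps for $U\le-2s_0$. If this happens, it continues until $U\ge-s_0$. The trial succeeds, and ends, if $\zeta$ occurs during it. Each trial contains at most $t_0+1$ of the instants counted in $M$, so the expected number of trials is at least $M/(t_0+1)$.

Take $m'>1+\beta$. By the expansion in (20), $F_{m'}\mathbf 1\{U<0\}$ is a submartingale during the second phase of a trial. It starts at or above $(2s_0)^{m'}$. It ends at or below $s_0^{m'}$ on failure, and below $(2s_1)^{m'}$ on success. Each trial thus succeeds with conditional probability at least $c\pi_0\varrho^{-m'}$. At most one trial succeeds, so
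$$\Pr\{\text{some trial succeeds}\}\succeq\pi_0\,\varrho^{m-m'} .$$

By (20) with $m=1$, the second phase has mean duration $O(s_1^2)$ from any state. By the Markov property it lasts at most $L^3s_1^2$ steps w.o.p., so all trials end by time $2t$. Finally let $m\uparrow\min(2,1+\beta)$ and $m'\downarrow1+\beta$. ∎

#### 4) An indefinite energy relation

Let $\psi(t)=\operatorname{sgn}(t)|t|^{2-\gamma}/(2-\gamma)$. Since $\operatorname{sgn}(1+t)|1+t|^{2-\gamma}=1+(2-\gamma)t+O(t^2)$ for all real $t$,

$$\Delta\psi(\alpha_j)=\eta\,\alpha_j\xi_j+O(\eta^2|\alpha_j|^\gamma\xi_j^2).\tag{22}$$

**Lemma 4.** *For small $r_0$ and large $C_*$, let $\mathcal C=\{\|v_0\|\le C_*/B,\ Q\le C_*\}$.*

*(i) From any state in the ball, the mean time to reach $\mathcal C$ or leave the ball is $O(B^2)$.*

*(ii) From a state of $\mathcal D$ with $\sum_{j\in\mathcal S_0}\varsigma_j(Z_j/B)^{p+1}\le-L^{1/3}$, the probability of reaching $\mathcal C$ first is $o(1)$.*

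*Proof.* Let $H=\eta(1+Q)\asymp\eta+\|v_+\|^2$ and $u^2=\|v_0\|^2+H^\nu$. Define
$$\Xi=\Xi_0+\frac{C_1}{\eta}H^\nu,\qquad\Xi_0=\frac1\eta\sum_{j\in\mathcal S_0}\psi(\alpha_j)-v_0^\top Kw .$$
By (22),
$$\Delta\Xi_0=v_0^\top\tilde\xi-(\Delta v_0)^\top Kw+O(\eta\|v_0\|^\gamma\|\xi\|^2).$$
The middle term is $O(\|v_0\|^\gamma\|v_+\|\|\xi\|)$, and its mean is $O(\|v_0\|^\gamma\|v_+\|\|v\|)$. For small $r_0$, Young's inequality gives
$$\mathcal G\Xi_0\le-v_0^\top\Sigma v_0+C\|v_0\|^\gamma(H+\|v_0\|^2)\le-c\|v_0\|^2+CH^\nu .$$
Since $1<\nu<2$, we have $\Delta(H^\nu)=\nu H^{\nu-1}\Delta H+O(H^{\nu-2}(\Delta H)^2)$. So (16) yields
$$\eta^{-1}\mathcal G(H^\nu)\le H^{\nu-1}(-cH+C\eta+C\|v_0\|^2)\le-cH^\nu+CB^{-2}+C\|v_0\|^{2\nu}.$$
Choose $C_1$ large and then $r_0$ small. Using $H\le u^{2-\gamma}$, we obtain

$$\mathcal G\Xi\le-cu^2+CB^{-2},\qquad|\Delta\Xi|\le Cu(1+\|\xi\|)^4,\qquad|\Xi|\le C(Bu)^{2-\gamma}.\tag{23}$$

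For $C_2\ge1$, let $\Gamma(t)=\int_{-\infty}^t(C_2^2+\theta^2)^{-\nu/2}\,d\theta$. This function is positive and bounded. It satisfies
$$|\Gamma(t+\theta)-\Gamma(t)-\theta\,\Gamma'(t)|\le\frac{C}{C_2}\Gamma'(t)\,\theta^2(1+|\theta|)^2 .$$
Choose $C_2$ large and then $C_*$ large. Outside $\mathcal C$ we have $Bu\ge\sqrt{C_*}$, so (23) gives
$$\mathcal G\,\Gamma(\Xi)\le-c\,u^2\,\Gamma'(\Xi)\le-cB^{-2}.$$
The last inequality uses $(2-\gamma)\nu=2$. This proves (i).

In $\mathcal D$, $\Xi$ is a positive constant times $\sum_{j\in\mathcal S_0}\varsigma_j(Z_j/B)^{p+1}$, plus $o(1)$. In case (ii), the supermartingale $\Gamma(\Xi)$ therefore starts at $o(1)$. Since $\Gamma(\Xi)\ge c$ on $\mathcal C$, (ii) follows. ∎

#### 5) Upper bound for a small ball

Fix $i\in\mathcal S_0$. In the four stages below, leaving $\mathcal D$ is provisionally counted as success.

*Stage 1.* By Lemmas 1 and 3, from $Z_i\le a$ the process reaches $X_i\le-a$ within $2A^2/L^6$ steps with probability $\succeq\Pi_1$. By (16) and Freedman's inequality, $Q$ increases by at most $1$ during this time, w.o.p.

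*Stage 2.* We claim that from any state of $\mathcal D$ with $|W_i|\le s$, the process reaches $W_i\le-2s$ within $\preceq A^2$ steps with probability $\succeq\Pi_1$.

By (16), the mean time to reach $Q\le C$ is $O(LA^2)$. By (20), $\mathcal GF_2\le C$ for $U=W_i$. So with probability at least $1/2$, within $O(LA^2)$ steps we reach a state with $Q\le C$ and $Z_i\le Cs$. From there use
$$h=-\varsigma_i\big[\log(Z_i/A)+Z_i/A\big]-Q .$$
Its gradient $g$ with respect to $(Z_i,w)$ satisfies $\|g\|^2\asymp Z_i^{-2}+\eta(1+Q)\ge c\|v\|^2$, and its Hessian is $O(\|g\|^2)$. By (13), condition (21) holds with $t=A^2$ whenever $Z_i\succeq A$. We make the following moves in order, skipping any that are not needed.

- If $X_i>a$, Lemma 2 brings $Z_i$ down to $a$. Here $h(0)\ge-CL^{3/4}$ and $h\le C\ell$, so we end with $Q=O(L^{3/4})$.
- If $|X_i|\le a$, Stage 1 gives $X_i\le-a$, still with $Q=O(L^{3/4})$.
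- Once $X_i\le-a$, Lemma 2 brings $Z_i$ up to $3s$. Here $|h|=O(L^{3/4})$ throughout, which also ensures $Z_i\succeq A$.

The first and third moves have probability $\succeq1$. This proves the claim.

*Stage 3.* By Stage 2 and Lemma 3, from $|W_i|\le b$ the process reaches $W_i\le-b$ within $2B^2/L^8$ steps with probability $\succeq\Pi_1\Pi_2$. By (15), $\mathcal GY_j\le CL/B$ when $Y_j\ge B$. So w.o.p., during this stage, no $Y_j$ exceeds the larger of $B$ and its initial value by more than $o(B)$.

*Stage 4.* Start from an admissible state of $\mathcal C$. For $j\in\mathcal S_0$ put $\Theta_j=(Y_j/B-1)_+^{p+1}$, and use
$$h=-\varsigma_i\big[\log(Y_i/B)+(Y_i/B)^{p+1}\big]-2\sum_{j\ne i}\Theta_j .$$
Suppose $Y_i\succeq B$. By (11), the gradient with respect to $Y$ satisfies $\|\nabla h\|\asymp Y_i^{-1}+B^{-1}+\|v_0\|$, and the Hessian is $O(\|\nabla h\|^2)$. The derivative in $Y_j$ vanishes unless $j=i$ or $Y_j>B$. By (14), condition (21) holds with $t=B^2$, where $g^\top\xi=\nabla h^\top\tilde\xi$ and $g^\top Rv=\nabla h^\top\Sigma v_0$. We again make three moves.

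- If $W_i>b$, Lemma 2 brings $|W_i|$ down to $b/2$. Since $-C\le h\le C\ell$, all $(Z_j/B)^{p+1}$ with $j\in\mathcal S_0$ remain $O(\ell)$.
- If $|W_i|\le b$, Stage 3 gives $W_i\le-b$ and preserves this bound.
- Once $W_i\le-b$, Lemma 2 brings $(Y_i/B)^{p+1}$ up to $\sqrt L$. Since $h\ge-C\ell$ throughout, we keep $Y_i\succeq B$ and $2\sum_{j\ne i}\Theta_j\le\sqrt L+O(\ell)$.

At the end,
$$\sum_{j\in\mathcal S_0}\varsigma_j(Z_j/B)^{p+1}\le-\big(\tfrac12-o(1)\big)\sqrt L .$$

We now remove the provisional convention. Along these moves $\|v_0\|=O(\sqrt L/B)$, so $\mathcal D$ cannot be left through $\|v_0\|>L/B$. Loss of admissibility is negligible. By (18), so is exit through $Q$, if $C_0$ is large.

Choose $i$ with $\kappa_i=\kappa$, and apply Lemma 4(i), Stage 4 and Lemma 4(ii) in turn. From every admissible state, the ball of radius $r_0$ is left within $\preceq B^2$ steps with probability $\succeq\Pi_1\Pi_2$. Repeating the attempt proves (a) for $r\le r_0$, since $B^2/(\Pi_1\Pi_2)=\eta^{-\kappa}$.

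#### 6) Upper bound for an arbitrary ball

Let $r>r_0$, and divide time before $\tau_r$ into blocks of $A$ steps. Over one block, $v$ moves by $O(\eta A)$ w.o.p. Fix $\delta>0$ and any index $j$, and let $\theta=(Rv)_j$ at the start of the block. We claim that w.o.p.

$$\text{the increment of }Z_j\text{ over the block is at least }-(\theta+\delta)A.\tag{24}$$

While $Z_j\ge\ell$, its drift is $-\theta+o(1)$. Its martingale part oscillates by $O(L\sqrt A)$ w.o.p. So (24) holds if $Z_j$ stays above $\ell$. If $Z_j$ falls below $\ell$ and $\theta\ge-\delta/2$, then its initial value was at most $(\theta_++o(1))A$, and (24) follows from $Z_j\ge0$.

Suppose instead that $\theta<-\delta/2$. Lemma 1 takes $Z_j$ from below $\ell$ to above $2\ell$ with probability $\succeq1$. For a small fixed $\lambda$, $e^{-\lambda Z_j}$ is a supermartingale while $Z_j\ge\ell$. So $Z_j$ then stays above $\ell$ for the rest of the block with probability at least $1/2$. W.o.p. there are at most $A^{1/4}$ such attempts, and each failed one lasts $O(L\sqrt A)$ steps. The last visit below $\ell$ thus occurs at time $o(A)$, which proves (24).

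Consider the function
$$\Phi(\alpha)=\sum_j\big[\psi(\alpha_j)-\psi(\alpha_j^*)-\eta\,\alpha_j^*(Z_j-Z_j^*)\big].$$
It is continuous, does not depend on $\eta$, and vanishes at $\alpha^*$. By (22) and (24), its increment over a block is w.o.p. at most $-\eta A(v^\top Rv-C\delta)$.

Take a large constant $T_0$ and $\delta=T_0^{-2}$. Let $n$ be polynomial in $1/\eta$, with $T_0/\eta\le n\le\tau_r-T_0/\eta$. Since $\Phi$ is bounded on the ball, there are block endpoints $n_1\le n\le n_2$, within $T_0/\eta$ of $n$, at which $\|v\|^2\le C/T_0$. Then
$$\eta\sum_{k=n_1}^{n_2}v^\top(k)Rv(k)\le\Phi(\alpha(n_1))-\Phi(\alpha(n_2))+C/T_0 ,$$
and the right side is arbitrarily small for large $T_0$. If $\|v(n)\|\ge r_0$, the bound on the speed of $v$ makes the left side at least $cr_0^3$. Hence w.o.p. $\|v(n)\|<r_0$ for all such $n$.

Applying part 5) from time $T_0/\eta$ now gives $\tau_r\le\eta^{-\kappa-\varepsilon/2}+2T_0/\eta$ with probability tending to one. Since $\kappa>1$, this proves (a).

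#### 7) Lower bound

Start near-optimally, so that $Q=O(1)$ and $W_i=0$ for all $i\in\mathcal S_0$. Let $T\ge A^2/\Pi_1$. Let $\zeta$ be any stopping time no later than $T$ or the exit from $\mathcal D$, and write $M[F]=E\{\sum_{n<\zeta}F(\alpha(n))\}$. For an event, $M$ is applied to its indicator. We first show that

$$M\big[(Z_i/A)^{(q-1)_+}\mathbf 1\{Z_i\le2s\}\big]\preceq T\Pi_1 .\tag{25}$$

This is trivial for $q\le1$, so let $q>1$. Take $U=X_i$ and $2<m<1+q$, and use the test function $\min(F_m,(2a)^m)$. Its drift is at most $\mathcal GF_m$ below the cap, and at most zero at the cap. Summing (20) gives
$$c\,M\big[Z_i^{m-2}\mathbf 1\{\ell\le Z_i\le a\}\big]\le(2a)^m+C\ell^{m-2}T\preceq T .$$
Letting $m\uparrow1+q$ proves (25) for the range $\ell\le Z_i\le a$. The range $Z_i<\ell$ is immediate.

For the remaining range, use the bounded function $-\chi(Z_i/a)\,(4-Y_i/s)_+^2$. For $Z_i\ge a$ it is a concave nondecreasing function of $Y_i$, and (15) gives $\mathcal GY_i\le0$ for $a\le Z_i\le5s$. Its drift is therefore at most $-c/s^2$ for $Z_i\in[a,2s]$, at most $C/a^2$ for $Z_i\in[a/4,a]$, and at most zero elsewhere. Hence
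$$M[a\le Z_i\le2s]\preceq A^2+M[a/4\le Z_i\le a]\preceq T\Pi_1,$$
which completes (25).

Now take $U=W_i$ and $F=\min(F_m,(2b)^m)$. This function starts at zero and has zero drift when $Z_i<A$. If $qV_i>1$, choose $2<m<1+qV_i$. Then (20) and (25) give

$$E\{F(\alpha(\zeta))\}+c\,M\big[|W_i|^{m-2}\mathbf 1\{s\le|W_i|\le b\}\big]\le Cs^{m-2}M[A\le Z_i\le2s]\preceq A^{m-2}T\Pi_1 .\tag{26}$$

Stop also when $|W_i|$ reaches $b$, and let $m\uparrow1+qV_i$. The probability of reaching $b$ by time $T$, and no later than the exit from $\mathcal D$, is
$$\preceq T\,\Pi_1\Pi_2/B^2=T\eta^{\kappa_i}.$$
If $qV_i\le1$, then $\Pi_1=\Pi_2=1$, and the same bound follows from $\mathcal GF\le C$ with $m=2$.

Take $T=\eta^{-\kappa+\varepsilon}$, which exceeds $A^2/\Pi_1$ for small $\varepsilon$. With probability tending to one, no $|W_i|$ reaches $b$, so $\mathcal D$ is not left through $\|v_0\|$. The other exits are negligible by (9) and (18). This proves (b), and Theorem 2. ∎

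### C. Steady-state performance for the modified algorithms

Fix $r>0$ and a sufficiently large constant $k$. With $T=\eta^{-k}$, define the time average
$$\langle F\rangle=\frac1T\,E\Big\{\sum_{n<T\wedge\tau_r}F(\alpha(n))\Big\}.$$

**Theorem 3.** *Let $0<\gamma<1$ and $\alpha^*\ge0$. For (4) or (5) with a near-optimal initialization, the following hold as $\eta\to0$.*

*(a) $\Pr\{\tau_r\le e^{c/\eta}\}\le e^{-c/\eta}$ for some $c>0$, and*
$$\langle v^\top Rv\rangle=\frac{\eta\sigma^2}{2}\sum_j(\alpha_j^*)^\gamma R_{jj}+o(\eta).\tag{27}$$

*(b) For each $i\in\mathcal S_0$,*
$$\langle\alpha_i^2\rangle=\eta^{\mu_i+o(1)},\qquad\mu_i=\min\Big\{\kappa_i,\ p+\frac{(q-1)_+}{2}\Big\}.\tag{28}$$

*Part (a) also holds for NNLMS, with $\gamma=1$, started from positive weights with $\|v(0)\|\le\sqrt\eta$.*

*Proof.* (a) It suffices to treat small $r$. Define $\Phi$ as in part 6), but with $\psi(t)=|t|^{2-\gamma}/(2-\gamma)$. For $\gamma=1$, replace $\eta Z_j$ by $\log\alpha_j$ on $\mathcal S_+$. Now $\Phi>0$ away from $\alpha^*$, as long as the weights in $\mathcal S_+$ are positive.

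Use the original Gaussian data, and kill the process when $\|\xi\|>c_1/\eta$, with $c_1$ small. This has probability at most $e^{-c/\eta}$ per step. Otherwise the weights in $\mathcal S_+$ stay away from zero, and NNLMS changes no sign. Expansion (22) holds for the new $\psi$ and the new updates. Together with Taylor's formula on $\mathcal S_+$, it gives

$$\Delta\Phi=\eta\,v^\top\xi+\frac{\eta^2}2\sum_j(\alpha_j^*)^\gamma\xi_j^2+O\big(\eta^2\|v\|^\gamma\|\xi\|^2+\eta^3\|\xi\|^3\big).\tag{29}$$

In particular $|\Delta\Phi|/\eta\le\|v\|\|\xi\|+C\eta\|\xi\|^2\le C\|\xi\|$. For small $\lambda$, one step therefore multiplies $e^{\lambda\Phi/\eta}$ by at most $1-c\|v\|^2+C\eta$ in the mean. Both the drift and the initial value of this function are thus at most $e^{o(1/\eta)}$, while its value at $\tau_r$ is at least $e^{c/\eta}$. The lifetime bound follows.

Averaging (29) gives (27) with error $O(\eta\langle\|v\|^\gamma\rangle+\eta^2+1/(\eta T))$. This first shows $\langle\|v\|^2\rangle=O(\eta)$, and then that the error is $o(\eta)$.

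(b) We return to the conventions of Section III-B. For (4), let $\varsigma_j$ be an auxiliary sign that flips when $Z_j+p\xi_j<0$. Then (12) to (16) are unchanged. For (5), replace $\xi_j$ by $\varsigma_j\xi_j$ and set $Y_j=Z_j-\varsigma_j(Kw)_j$. Where $Z_j\ge L^3$, the leading terms of (14) and (15) are simply multiplied by $\varsigma_j$. This is the only region in which $Y_j$ is used.

Regularity, Lemmas 1 to 3, Stages 1 to 3, the first move of Stage 4 (for either sign), and (18), (25), (26) use only the magnitudes of the gradient terms. They all remain valid.

We first show that the process stays in $\mathcal D$. Let $\Theta=\sum_{j\in\mathcal S_0}\Theta_j$. By (11), with $c_p=(p+1)p^p$,
$$\partial\Theta/\partial Y_j=c_p|\alpha_j|+O\big(B^{-1}(1+B|\alpha_j|)^\gamma\big).$$
For both updates it follows that, in $\mathcal D$,
$$\mathcal G\Theta=-c_p\,v_0^\top\Sigma v_0+O\big(B^{-2}(1+B\|v_0\|)^{1+\gamma}\big)\le-c\|v_0\|^2+CB^{-2}.$$
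Also $E\{(\Delta\Theta)^2\}\le C(\|v_0\|^2+B^{-2})$. Hence $\mathcal Ge^{\lambda\Theta}\le C$ for small $\lambda$. Exit through $\|v_0\|>L/B$ requires $\Theta\ge cL^{1+1/p}$, so w.o.p. it does not occur by time $T$. By (18), with $C_0$ large, the probability of leaving $\mathcal D$ by time $T$ is at most $\eta^k$, which is negligible.

*Lower bound.* Kolmogorov's inequality and regularity give the following fact. If $|W_i|\ge t$ with $t\in[s,b]$, then with probability at least $1/2$ it stays above $t/2$ for $ct^2$ steps, or until $\mathcal D$ is left.

From any state of $\mathcal D$, Stage 2 gives $|W_i|\ge s$ within $\preceq A^2$ steps with probability $\succeq\Pi_1$. Stage 3 gives $|W_i|\ge b$ within $\preceq B^2$ steps with probability $\succeq\Pi_1\Pi_2$. The mean fractions of time above $s/2$ and above $b/2$ are therefore $\succeq\Pi_1$ and $\succeq\Pi_1\Pi_2$. Since $\alpha_i^2\asymp\eta^p(Z_i/A)^{2p}$ and $\eta^p(B/A)^{2p}=B^{-2}$,
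$$\langle\alpha_i^2\rangle\succeq\max\big(\eta^p\Pi_1,\ B^{-2}\Pi_1\Pi_2\big)=\eta^{\mu_i}.$$

*Upper bound.* If $qV_i\le1$, then $\mu_i=\nu$, and the bound $\alpha_i^2\le L^2/B^2$ suffices. Let $qV_i>1$. By (25), the range $Z_i\le2s$ contributes $\preceq\eta^p\Pi_1$. By (26), the range $s\le|W_i|\le b$ contributes
$$\preceq\eta^p\Pi_1\max\big(1,(B/A)^{2p+1-qV_i}\big)=\eta^{\mu_i}.$$

It remains to treat $|W_i|>b$. From such a state, the drift bound for $\Theta$ gives $\Theta\le C$ in mean time $O(L^2B^2)$. The first move of Stage 4 then brings $|W_i|$ to $b/2$ with probability $\succeq1$, if it has not already been there. After first reaching $b/2$, it stays in $[b/4,b]$ for $cb^2$ steps with probability at least $1/2$. All of this takes $\preceq B^2$ steps, unless $\mathcal D$ is left first. Summing over starting instants and using (26),
$$M[\,|W_i|>b\,]\preceq B^2+M[\,b/4\le|W_i|\le b\,]\preceq T\Pi_1\Pi_2 .$$
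This range contributes $\preceq B^{-2}\Pi_1\Pi_2$, which completes the proof. ∎

Expression (27) is the first-order term of the formula in [3] for a non-negative system. Expression (28) measures the error on $\mathcal S_0$, which that model sets to zero. Its two candidate exponents come from bursts of size $\eta^{1/(2-\gamma)}$ and $\eta^{p/2}$, respectively.

## IV. Numerical illustration

Let $R_{jk}=\rho^{|j-k|}$. Suppose that the last $d$ coefficients of $\alpha^*$ are zero, with $1\le d<N$, and that the others are positive. Then $V=\min_iV_i=1/(1-\rho^{2d})$. With one surplus coefficient, $\rho=0$ gives $V=1$, $\rho=0.5$ gives $V=4/3$, and $\rho^2=0.9$ gives $V=10$. The table evaluates (8) and (28) in these cases. It does not report simulations.

| $\gamma$ | $(\kappa,\mu)$ for $V=1$ | $(\kappa,\mu)$ for $V=4/3$ | $(\kappa,\mu)$ for $V=10$ |
|---|---|---|---|
| $1/3$ | (1.20, 1.20) | (1.20, 1.20) | (1.60, 1.50) |
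| $1/2$ | (1.33, 1.33) | (1.39, 1.39) | (2.83, 2.00) |
| $5/7$ | (2.72, 2.72) | (2.95, 2.95) | (8.97, 4.25) |

The lifetime exponent changes form at $\gamma=1/(1+V)$ and at $\gamma=1/2$. It grows without bound as $\gamma\to1$, so a finite experiment may show only the plateau that precedes failure.

## V. Conclusion

With independent Gaussian data, only Sign-Sign NNLMS among the four algorithms keeps a bounded EMSE at small step sizes. For a non-negative system with a zero coefficient, Exponential NNLMS started near the optimum fails after a polynomial time with exponent (8). Updates (4) and (5) last exponentially long in the same setting, and (27) and (28) describe their performance. The results identify exponents, not prefactors, and keep the filter length fixed. Extending them to the dependent regressors of a tapped delay line, and extending Theorems 2 and 3 to systems with negative coefficients, remains open.
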